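\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\um}{\upsilon_{\mathrm{m}}}
\newcommand{\epm}{\varepsilon_{\mathrm{m}}}
\newcommand{\epa}{\varepsilon_{\mathrm{av}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
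\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Jung theorem for quantum states and its use}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every set of states of a $d$-dimensional quantum system with trace-distance diameter $\upsilon$ lies in a ball of radius $(1-1/d)\sqrt{1+1/d}\;\upsilon$. This constant is optimal if and only if a SIC-POVM exists in dimension $d$. Without any assumption on SIC-POVMs, the optimal constant is $1-1/(2d)+o(1/d)$. For sets of $n$ states, $d<n\leq d^2$, we obtain the constant $\sqrt{(1-1/d)(1-1/n)}$ and show that it is attained exactly by homothetic copies of equiangular tight frames. These results answer Shirokov's question on the ratio of the diameter of an ensemble to its maximal metric divergence, exactly in the dimensions admitting a SIC-POVM and asymptotically in general.

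They follow from a bound for the metric divergence of an ensemble by the root mean square distance between its states, which is sharp in every finite dimension. The main tool is a trace-rank inequality with commutators for two families of traceless Hermitian matrices, in which the linear dimension $d^2-1$ is replaced by $d-1$.

As an application we estimate the Holevo quantity and the Holevo capacity in terms of pairwise distances.
\end{abstract}

\section{Introduction and preliminaries}

The classical information extractable from an ensemble $\{p_i,\rho_i\}$ of quantum states is limited by its Holevo quantity \cite{Hol}
$$
\chi(\{p_i,\rho_i\})=H(\bar\rho)-\sum_ip_iH(\rho_i),\qquad \bar\rho=\sum_ip_i\rho_i,
$$
where $H$ is the von Neumann entropy. There are two ways to estimate it by means of the trace distance $\Delta(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Audenaert \cite{Aud} compares the states with each other, and bounds $\chi$ by the Shannon entropy of $\{p_i\}$ multiplied by the diameter
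$$
\um=\sup_{i,j}\Delta(\rho_i,\rho_j).
$$
Shirokov \cite{Sh,Sh+} compares them with a reference state. His bounds are expressed through the metric divergence $D(\{p_i,\rho_i\}|\,\sigma)=\sum_ip_i\Delta(\rho_i,\sigma)$ and through the maximal and average metric divergences
$$
\epm=\inf_\sigma\sup_i\Delta(\rho_i,\sigma),\qquad \epa=\inf_\sigma D(\{p_i,\rho_i\}|\,\sigma).
$$
The relative strength of the two approaches depends on the ratio $\um/\epm$, and in \cite[Sect.~2.1]{Sh} Shirokov asks which values this ratio can take.

Since $\epm$ is the radius of the smallest ball containing the ensemble, this is the problem of Jung \cite{Jung} for the quantum state space. The largest value of the ratio is $2$, and the difficulty is to find the smallest one. Operationally, one knows that no two preparations can be distinguished with bias greater than $\um$, and asks how well a single state can imitate all of them.

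For qubits the trace distance is Euclidean, and Jung's theorem gives the answer. In a real normed space of dimension $k$ the radius is at most $k/(k+1)$ times the diameter by Bohnenblust's theorem \cite{Boh} (see \cite{Amir} for centres in the convex hull). Dol'nikov \cite{Dol} showed that this bound is attained in $\ell_1^k$ precisely when there is a Hadamard matrix of order $k+1$; see \cite{Li} for recent work on $\ell_1^k$. For a $d$-dimensional quantum system Bohnenblust's theorem gives
$$
\epm\leq(1-1/d^2)\,\um,
$$
while an orthonormal basis has $\epm=(1-1/d)\,\um$. We know of no earlier improvement of this upper bound for $d\geq3$.

We prove that
\begin{equation}\label{main}
\epm\leq J_d\,\um,\qquad J_d=\left(1-\frac1d\right)\sqrt{1+\frac1d},
\end{equation}
and describe all cases of equality (Theorem \ref{jung}). The part played by the regular simplex in Jung's theorem, and by Hadamard matrices in Dol'nikov's theorem, is taken here by symmetric informationally complete measurements (SIC-POVMs). The constant $J_d$ is optimal if and only if such a measurement exists in dimension $d$. Hence Zauner's conjecture \cite{Zau,RBSC}, that they exist for all $d$, is equivalent to optimality of (\ref{main}) for all $d$. We neither prove nor assume this conjecture. Independently of it, the optimal constant is $1-1/(2d)+o(1/d)$ (Corollary \ref{const}).

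Inequality (\ref{main}) is derived from the estimate
\begin{equation}\label{rms}
D(\{p_i,\rho_i\}|\,\bar\rho)\leq\sqrt{1-1/d}\;\upsilon_2,\qquad
\upsilon_2^2\doteq\sum_{i,j}p_ip_j\Delta(\rho_i,\rho_j)^2,
\end{equation}
which is sharp for every $d$ (Theorem \ref{rms-th}). Brunner, Navascu\'es and V\'ertesi \cite{BNV} bounded $\upsilon_2$ from above for uniform ensembles, a problem that reduces to pure states by convexity. The lower bound (\ref{rms}) has no such evident reduction. We obtain it from a matrix inequality (Proposition \ref{rank}) which says quantitatively that two families of traceless observables can be correlated in more than $d-1$ directions only at the cost of large commutators.

Equiangular frames are also extremal in another problem of Banach space geometry, that of maximal projection constants. The proof in \cite{DL}, based on \cite{BC}, uses the ordinary trace-rank inequality.\medskip

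Throughout the paper $\Hs$ is a complex Hilbert space of finite dimension $d\geq2$, $I$ is its unit operator and $\St(\Hs)$ is the set of states on $\Hs$. The positive and negative parts of a Hermitian operator $Z$ are denoted by $[Z]_\pm$. For $\St_0\subseteq\St(\Hs)$ we write $\diam\St_0$ for the diameter of $\St_0$ in the metric $\Delta$ and
$$
Cr(\St_0)=\min_{\sigma\in\St(\Hs)}\sup_{\rho\in\St_0}\Delta(\rho,\sigma)
$$
for its Chebyshev radius.

Let $\g$ be the real Euclidean space of traceless Hermitian operators on $\Hs$ with the inner product $(A,B)=\Tr AB$. If $Z\in\g$ then $\Tr[Z]_+=\Tr[Z]_-=\frac12\|Z\|_1$. For Hermitian operators $A$ and $B$ put
\begin{equation}\label{q-def}
q(A,B)\doteq(\Tr AB)^2+\textstyle\frac12\|[A,B]\|_2^2,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\begin{definition}
Unit vectors $\psi_1,\dots,\psi_n$ in $\Hs$ form an \emph{equiangular tight frame} if $\frac1n\sum_i|\psi_i\rangle\langle\psi_i|=I/d$ and $|\langle\psi_i|\psi_j\rangle|$ has the same value for all $i\neq j$. For $n=d^2$ such a frame is called a \emph{SIC-POVM}.
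\end{definition}

The first condition determines the common value:
\begin{equation}\label{angle}
|\langle\psi_i|\psi_j\rangle|^2=\frac{n-d}{d(n-1)},\qquad i\neq j.
\end{equation}

\section{Estimates for the metric divergence}

\subsection{Discrete ensembles}

\begin{theorem}\label{rms-th}
For any finite or countable ensemble $\{p_i,\rho_i\}$ of states in $\St(\Hs)$,
\begin{equation}\label{rms+}
\epa\leq D(\{p_i,\rho_i\}|\,\bar\rho)\leq\sqrt{1-1/d}\;\upsilon_2
\leq\um\sqrt{(1-1/d)\left(1-\textstyle\sum_ip_i^2\right)}.
\end{equation}
The first two inequalities are equalities for every ensemble of pure states with the average state $I/d$.
\end{theorem}

\begin{remark}
The estimate $D(\{p_i,\rho_i\}|\,\bar\rho)\leq\um(1-\sum_ip_i^2)$ is obtained in \cite{Sh} from convexity of the norm. Theorem \ref{rms-th} improves it whenever $\sum_ip_i^2<1/d$.
\end{remark}

The proof has two ingredients. The first one is proved in Section \ref{sec-rank}.

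\begin{proposition}\label{rank}
For any finite families $\{X_a\}_{a=1}^M$ and $\{Y_a\}_{a=1}^M$ in $\g$,
\begin{equation}\label{rank+}
\sum_{a,b}q(X_a,Y_b)\geq\frac1{d-1}\Bigl(\sum_a\Tr X_aY_a\Bigr)^2.
\end{equation}
\end{proposition}

If all the operators commute, then the matrix $(\Tr X_aY_b)$ has rank at most $d-1$ and (\ref{rank+}) is the usual trace-rank inequality. In general this rank can be $d^2-1$, and the proposition says that the commutators make up the whole difference.

The second ingredient compares $q$ with the trace norm. Its equality statement will be needed in Section \ref{sec-ext}.

\begin{lemma}\label{local}
Let $Z\in\g$ and let $P$ be a projector. Put $t=\frac12\|Z\|_1$ and $u=\Tr PZ$. Then
$$
q(Z,P)\leq t^2.
$$
If equality holds and $u\geq0$, then one of the following is true:
\begin{itemize}
\item[\rm(a)] $[Z]_+$ is supported in $\Ran P$ and $[Z]_-$ in $\Ker P$, so that $P$ commutes with $Z$;
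\item[\rm(b)] there are unit vectors $e\in\Ran P$, $f\in\Ker P$ and a number $c>0$ such that
\begin{equation}\label{plane}
Z=u\left(|e\rangle\langle e|-|f\rangle\langle f|\right)+c\left(|e\rangle\langle f|+|f\rangle\langle e|\right),\qquad u^2+c^2=t^2.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Take a singular value decomposition $PZ(I-P)=\sum_ks_k|e_k\rangle\langle f_k|$ with all $s_k>0$. Then $q(Z,P)=u^2+\sum_ks_k^2$. Put
$$
c=\sum_ks_k,\qquad V=\sum_k\left(|e_k\rangle\langle f_k|+|f_k\rangle\langle e_k|\right),\qquad W=u(2P-I)+cV.
$$
The operators $2P-I$ and $V$ anticommute, and $V^2$ is a projector. Hence $W^2=u^2I+c^2V^2$ and $\|W\|=\sqrt{u^2+c^2}$. Since $\Tr Z=0$, we have $\Tr WZ=2(u^2+c^2)$. The inequality $\Tr WZ\leq\|W\|\|Z\|_1$ now gives
$$
q(Z,P)\leq u^2+c^2\leq t^2.
$$

Suppose that equality holds and $u\geq0$. If $c=0$ then $\Tr PZ=\Tr[Z]_+$. This means that $\Tr(I-P)[Z]_++\Tr P[Z]_-=0$, which is (a). If $c>0$ then there is only one singular value $s_1$, and $\Tr WZ=\|W\|\|Z\|_1$. So every eigenvector of $Z$ with a nonzero eigenvalue is an eigenvector of $W$ with eigenvalue $\pm\|W\|$. It therefore belongs to $\Ran V^2$, the span of $e_1$ and $f_1$. This gives (b).
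\end{proof}

\begin{proof}[Proof of Theorem \ref{rms-th}]
The first and the last inequalities in (\ref{rms+}) follow from the definitions. By continuity it is enough to prove the middle one for a finite ensemble.

Let $X_i=\rho_i-\bar\rho$ and let $P_i$ be the projector onto the support of $[X_i]_+$. Put
$$
Y_i=P_i-\frac{\Tr P_i}{d}\,I,\qquad r_i=\Delta(\rho_i,\bar\rho)=\Tr X_iY_i,\qquad r=\sum_ip_ir_i.
$$
The function $Z\mapsto q(Z,P_i)=q(Z,Y_i)$ is a quadratic form on $\g$, and its value at $X_i$ is $r_i^2$. Since $\sum_jp_jX_j=0$, Lemma \ref{local} gives
\begin{equation}\label{chain}
\begin{aligned}
\upsilon_2^2&\geq\sum_{i,j}p_ip_j\,q(X_i-X_j,P_i)\\
&=\sum_ip_ir_i^2+\sum_{i,j}p_ip_j\,q(X_j,Y_i)\geq r^2+\frac{r^2}{d-1}.
\end{aligned}
\end{equation}
The last step uses convexity of the square and Proposition \ref{rank} for the families $\{\sqrt{p_i}X_i\}$ and $\{\sqrt{p_i}Y_i\}$. Thus $r^2\leq(1-1/d)\,\upsilon_2^2$.

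If $\rho_i=|\psi_i\rangle\langle\psi_i|$ and $\bar\rho=I/d$, then $\upsilon_2^2=1-\Tr\bar\rho^2=1-1/d$. For any state $\sigma$ we have $D(\{p_i,\rho_i\}|\,\sigma)\geq\sum_ip_i\langle\psi_i|\rho_i-\sigma|\psi_i\rangle=1-1/d$. This proves the last assertion.
\end{proof}

\subsection{The trace-rank inequality with commutators}\label{sec-rank}

When the two families coincide, (\ref{rank+}) follows from a sum-of-squares identity (Lemma \ref{sym}). We reduce the general case to this one by a variational argument.

For $A\in\g$ let $|A)(A|$ be the operator $B\mapsto(A,B)A$ on $\g$. Every symmetric operator on $\g$ is a real linear combination of such operators, and any quadratic function of $A$ extends uniquely to a linear function of $|A)(A|$. So the following objects are well defined for symmetric operators $\cA=\sum_ka_k|A_k)(A_k|$ and $\cB=\sum_lb_l|B_l)(B_l|$:
$$
Q_{\cA}=\cA-\frac12\sum_ka_k\partial_{A_k}^2,\qquad
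\beta(\cA,\cB)=\sum_{k,l}a_kb_l\,q(A_k,B_l).
$$
Here $\partial_KA=\mathrm{i}[K,A]$. The operator $\partial_K$ on $\g$ is antisymmetric. Hence $Q_{\cA}$ is symmetric and
$$
\beta(\cA,\cB)=\beta(\cB,\cA)=\tr\cA Q_{\cB},
$$
where $\tr$ denotes the trace of operators on $\g$.

\begin{lemma}\label{sym}
For every symmetric operator $\cA$ on $\g$,
$$
\beta(\cA,\cA)\geq\frac{(\tr\cA)^2}{d-1}\geq0.
$$
\end{lemma}

\begin{proof}
Let $\Lambda^2A$ be the restriction of $A\otimes A$ to the antisymmetric subspace of $\Hs\otimes\Hs$, which has dimension $d(d-1)/2$. Since $2\Tr\Lambda^2C=(\Tr C)^2-\Tr C^2$ for any operator $C$, we have
$$
q(A,B)=\Tr A^2B^2+(\Tr AB)^2-\Tr ABAB=\Tr A^2B^2+2\Tr(\Lambda^2A)(\Lambda^2B).
$$
Thus $\beta(\cA,\cA)=\Tr S^2+2\Tr R^2$ with the Hermitian operators $S=\sum_ka_kA_k^2$ and $R=\sum_ka_k\Lambda^2A_k$. The $A_k$ are traceless, so $\Tr S=\tr\cA$ and $\Tr R=-\frac12\tr\cA$. By the Cauchy--Schwarz inequality,
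\[
\beta(\cA,\cA)\geq\frac{(\tr\cA)^2}{d}+\frac{(\tr\cA)^2}{d(d-1)}=\frac{(\tr\cA)^2}{d-1}.\qedhere
\]
\end{proof}

For $K\in\g$ the orthogonal operator $e^{t\partial_K}$ is conjugation by $e^{\mathrm{i}tK}$. The form $\beta$ is therefore invariant under the rotations $\cA\mapsto e^{t\partial_K}\cA e^{-t\partial_K}$, whose generator is $\nabla_K\cA=\partial_K\cA-\cA\partial_K$. Consequently,
\begin{equation}\label{parts}
\beta(\nabla_K\cA,\nabla_K\cB)=-\beta(\nabla_K^2\cA,\cB).
\end{equation}
For $\cC=\sum_kc_k|C_k)(C_k|$ define
$$
\Theta(\cA,\cB,\cC)=\sum_kc_k\left[(Q_{\cA}C_k,Q_{\cB}C_k)+\textstyle\frac14\,\beta(\nabla_{C_k}\cA,\nabla_{C_k}\cB)\right].
$$

\begin{lemma}\label{tri}
The trilinear form $\Theta$ is symmetric in its three arguments.
\end{lemma}

\begin{proof}
Symmetry in $\cA$ and $\cB$ is clear. So it suffices to prove symmetry in $\cA$ and $\cC$ when $\cA=|A)(A|$ and $\cC=|C)(C|$. In this case
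$$
Q_{\cA}C=(A,C)A-\textstyle\frac12\partial_A^2C,\qquad
\nabla_C^2\cA=|\partial_C^2A)(A|+|A)(\partial_C^2A|+2|\partial_CA)(\partial_CA|.
$$
Writing $Q=Q_{\cB}$ and using (\ref{parts}), we get
$$
\Theta(\cA,\cB,\cC)=(A,C)(A,QC)-\textstyle\frac12(\partial_A^2C,QC)-\frac12(\partial_C^2A,QA)-\frac12(\partial_CA,Q\partial_CA).
$$
Since $\partial_CA=-\partial_AC$, this expression is symmetric in $A$ and $C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rank}]
To a finite family of pairs $\{(X_a,Y_a)\}$ associate
$$
\cX=\sum_a|X_a)(X_a|,\qquad\cY=\sum_a|Y_a)(Y_a|,\qquad s=\sum_a\Tr X_aY_a.
$$
We must show that $s^2\leq(d-1)\beta(\cX,\cY)$. Fix $\delta>0$ and consider the functional
$$
F=\beta(\cX,\cY)-2s+\delta(\tr\cX+\tr\cY)
$$
on families of arbitrary finite size.

\emph{Existence of a minimizer.} The value of $F$ depends only on the positive operator $\sum_a|X_a\oplus Y_a)(X_a\oplus Y_a|$ on $\g\oplus\g$. By the spectral theorem, every value is taken on a family of size $M_0=2\dim\g$. For families of this size the inequality $\beta(\cX,\cY)\geq\sum_a(\Tr X_aY_a)^2$ gives
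$$
F\geq-M_0+\delta\sum_a\left(\|X_a\|_2^2+\|Y_a\|_2^2\right).
$$
So some family minimizes $F$ among the families of all sizes. Fix such a family.

\emph{Two conditions at the minimizer.} The gradient of $F$ vanishes, that is,
\begin{equation}\label{EL}
Q_{\cY}X_a=Y_a-\delta X_a,\qquad Q_{\cX}Y_a=X_a-\delta Y_a\qquad\text{for all }a.
\end{equation}
Next, take $K\in\g$ and compare the minimizer with the family of twice the size formed by all the pairs
$$
\textstyle\frac1{\sqrt2}(X_a,Y_a)\qquad\text{and}\qquad\frac1{\sqrt2}(e^{t\partial_K}X_a,e^{t\partial_K}Y_a).
$$
This family has the same values of $s$, $\tr\cX$ and $\tr\cY$. By invariance of $\beta$, the first term of $F$ becomes
$$
\textstyle\frac14\left[2\varphi(0)+\varphi(t)+\varphi(-t)\right],\qquad\varphi(t)=\beta(e^{t\partial_K}\cX e^{-t\partial_K},\cY).
$$
Minimality gives $\varphi(t)+\varphi(-t)\geq2\varphi(0)$, and so $\varphi''(0)\geq0$. By (\ref{parts}) this means that
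\begin{equation}\label{anti}
\beta(\nabla_K\cX,\nabla_K\cY)\leq0\qquad\text{for all }K\in\g.
\end{equation}

\emph{Comparison with the symmetric case.} Put $w=\sum_a(Q_{\cY}X_a,Y_a)$. By (\ref{EL}) and the positivity of $\beta$ (Lemma \ref{sym}),
$$
\Theta(\cY,\cY,\cX)\geq\sum_a(Q_{\cY}X_a,\,Y_a-\delta X_a)=w-\delta\beta(\cX,\cY).
$$
By (\ref{EL}) and (\ref{anti}),
$$
\Theta(\cY,\cX,\cY)\leq\sum_a(Q_{\cY}Y_a,\,X_a-\delta Y_a)=w-\delta\beta(\cY,\cY).
$$
The left-hand sides are equal by Lemma \ref{tri}. Since $\delta>0$, it follows that $\beta(\cX,\cY)\geq\beta(\cY,\cY)$. Exchanging the two families gives $\beta(\cX,\cY)\geq\beta(\cX,\cX)$. By Lemma \ref{sym} and the Cauchy--Schwarz inequality,
$$
\beta(\cX,\cY)\geq\frac{\max\{\tr\cX,\tr\cY\}^2}{d-1}\geq\frac{s^2}{d-1}.
$$
Hence $\min F\geq s^2/(d-1)-2s\geq-(d-1)$.

\emph{Conclusion.} We have shown that $F\geq-(d-1)$ for every family and every $\delta>0$. Letting $\delta\to0$ and then replacing $X_a$ by $tX_a$, we find that every family satisfies
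$$
t^2\beta(\cX,\cY)-2ts+d-1\geq0\qquad\text{for all real }t.
$$
This implies (\ref{rank+}).
\end{proof}

\begin{remark}
The forms $\beta$ and $\Theta$ were suggested by conformal field theory. They correspond to the inner product and the commutative product on quadratic expressions in $\mathfrak{su}(d)$ currents of level one, which underlie the Virasoro master equation of Halpern and Kiritsis \cite{HK}. The number $d-1$ is the central charge of that theory. No result from it is used above. The Cauchy--Schwarz step in Lemma \ref{sym} is the one familiar from proofs of the Welch bound \cite{Welch}.
\end{remark}

\section{Estimates for the Chebyshev radius}

\subsection{The Jung inequality}

For $d\leq n\leq d^2$ put
$$
J(n,d)=\sqrt{(1-1/d)(1-1/n)},
$$
so that $J(d^2,d)=J_d$. The dimension condition in the following theorem holds for any set of $n$ states. For $n=d^2$ it holds for all sets of states.

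\begin{theorem}\label{jung}
Let $d\leq n\leq d^2$. Let $\St_0$ be a closed subset of $\St(\Hs)$ of diameter $\upsilon>0$ whose affine hull has dimension at most $n-1$. Then $\St_0$ lies in a ball of radius $J(n,d)\,\upsilon$ with centre in $\conv\St_0$. In particular,
\begin{equation}\label{jung+}
Cr(\St_0)\leq J(n,d)\,\upsilon.
\end{equation}
If $n>d$, then equality holds in (\ref{jung+}) if and only if $\St_0$ contains $n$ states at mutual distance $\upsilon$ of the form
\begin{equation}\label{ext}
\rho_i=\sigma+\lambda\left(|\psi_i\rangle\langle\psi_i|-I/d\right),\qquad i=1,\dots,n,
\end{equation}
where $\{\psi_i\}$ is an equiangular tight frame, $\sigma$ is a state and $\lambda$ is a nonzero real number.
\end{theorem}

The necessity of (\ref{ext}) rests on the following proposition, proved in Section \ref{sec-ext}.

\begin{proposition}\label{rigid}
Let $d<n\leq d^2$. If states $\rho_1,\dots,\rho_n$ are at mutual distance $\upsilon>0$ and $D(\{1/n,\rho_i\}|\,\bar\rho)=J(n,d)\,\upsilon$, then they have the form (\ref{ext}).
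\end{proposition}

\begin{proof}[Proof of Theorem \ref{jung}]
We use the standard reduction by the Helly and minimax theorems. For a closed set $\mathfrak{K}$ of states put
$$
R(\mathfrak{K})=\min_{\sigma\in\conv\mathfrak{K}}\max_{\rho\in\mathfrak{K}}\Delta(\rho,\sigma)\geq Cr(\mathfrak{K}).
$$
The function $R(\{\rho_1,\dots,\rho_n\})$ is continuous on $\St_0^n$. Let $(\rho_1,\dots,\rho_n)$ be a point where it attains its maximum $R_*$. Any $n$ of the compact convex sets
$$
\{\sigma\in\conv\St_0:\Delta(\rho,\sigma)\leq R_*\},\qquad\rho\in\St_0,
$$
have a common point. By Helly's theorem all of them do, so $R(\St_0)\leq R_*$.

The function $\sum_ip_i\Delta(\rho_i,\sigma)$ is affine in $\{p_i\}$ and convex in $\sigma$. By the minimax theorem there is a probability distribution $\{p_i\}$ for which its minimum over $\sigma\in\conv\{\rho_1,\dots,\rho_n\}$ equals $R_*$. Theorem \ref{rms-th} gives
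\begin{equation}\label{chain2}
R_*\leq D(\{p_i,\rho_i\}|\,\bar\rho)\leq\sqrt{1-1/d}\;\upsilon_2
\leq\upsilon\sqrt{(1-1/d)\left(1-\textstyle\sum_ip_i^2\right)}\leq J(n,d)\,\upsilon.
\end{equation}
This proves the first assertion.

Let $n>d$ and suppose that $R(\St_0)=J(n,d)\,\upsilon$, as is the case when (\ref{jung+}) is an equality. Then all the inequalities in (\ref{chain2}) are equalities. Hence $p_i=1/n$ for all $i$, the states $\rho_i$ are at mutual distance $\upsilon$, and Proposition \ref{rigid} applies.

Conversely, by (\ref{angle}) the states (\ref{ext}) are at mutual distance
$$
\upsilon=|\lambda|\sqrt{\frac{1-1/d}{1-1/n}}.
$$
For any state $\tau$, tightness of the frame gives
\[
\max_i\Delta(\rho_i,\tau)\geq\Bigl|\frac1n\sum_i\langle\psi_i|\rho_i-\tau|\psi_i\rangle\Bigr|=|\lambda|(1-1/d)=J(n,d)\,\upsilon.\qedhere
\]
\end{proof}

\begin{example}
Commuting states lie in an affine space of dimension $d-1$, and we recover the classical constant $J(d,d)=1-1/d$. The vertices of a regular simplex in $\mathbb{R}^d\subset\mathbb{C}^d$ form an equiangular tight frame of $d+1$ vectors. So in every dimension the optimal constant for sets of $d+1$ states is $\sqrt{(d-1)/(d+1)}$.
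\end{example}

\begin{example}
For real density matrices one can take $n=d(d+1)/2$. This gives the constant $(1-1/d)\sqrt{(d+2)/(d+1)}$. It is attained if and only if $\mathbb{R}^d$ contains an equiangular tight frame of $d(d+1)/2$ vectors, as it does for $d=2,3,7,23$ (see \cite{DL}).
\end{example}

\subsection{Extremal ensembles}\label{sec-ext}

\begin{proof}[Proof of Proposition \ref{rigid}]
We keep the notation of the proof of Theorem \ref{rms-th}, with $p_i=1/n$, and put $Z_{ij}=X_i-X_j$. By assumption $r=J(n,d)\,\upsilon$, so both inequalities in (\ref{chain}) are equalities. This has three consequences:
\begin{itemize}
\item $r_i=r$ for all $i$;
\item equality holds in (\ref{rank+}) for the families $\{X_i\}$ and $\{Y_i\}$;
\item $q(Z_{ij},P_i)=\upsilon^2$ for all $i\neq j$.
\end{itemize}
Moreover, $\Tr P_iZ_{ij}=r-\Tr P_iX_j\geq0$. So for $i\neq j$ the pair $(Z_{ij},P_i)$ satisfies (a) or (b) of Lemma \ref{local}. We write $i\to j$ in case (b), that is, when $P_i$ does not commute with $Z_{ij}$.\smallskip

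\emph{Step 1. For every $i$ there is $j$ such that $i\to j$.}

Otherwise $nr=\sum_j\Tr P_iZ_{ij}=(n-1)\upsilon$. This is impossible, since $J(n,d)<1-1/n$ for $n>d$.\smallskip

\emph{Step 2. Let $i\to j$, and let $k\neq i$ be such that $i\not\to k$ and $\rank Z_{jk}=2$. Then $\Ran Z_{ik}=\Ran Z_{ij}$.}

Write $Z_{ij}$ in the form (\ref{plane}), with $0\leq u<\upsilon$ and $c^2=\upsilon^2-u^2$. The operators $[Z_{ik}]_+$ and $[Z_{ik}]_-$ have trace $\upsilon$ and are supported in $\Ran P_i$ and $\Ker P_i$ respectively. Suppose that there is a unit vector $x\in\Ran P_i$ orthogonal to $e$ with $w=\langle x|Z_{ik}|x\rangle>0$. The compression of $Z_{jk}=Z_{ik}-Z_{ij}$ to the span of $x,e,f$ has the matrix
$$
\begin{pmatrix}w&z&0\\ \bar z&a-u&-c\\ 0&-c&u-b\end{pmatrix},
$$
where $z=\langle x|Z_{ik}|e\rangle$, $a=\langle e|Z_{ik}|e\rangle$ and $b=-\langle f|Z_{ik}|f\rangle$. Its determinant is $w\left[(a'-u)(u-b)-c^2\right]$ with $a'=a-|z|^2/w$. Both $a'$ and $b$ lie in $[0,\upsilon]$, so
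$$
(a'-u)(u-b)\leq u(\upsilon-u)<(\upsilon+u)(\upsilon-u)=c^2.
$$
Thus the determinant is nonzero, which contradicts $\rank Z_{jk}=2$. Hence $[Z_{ik}]_+=\upsilon|e\rangle\langle e|$. The same argument with $-Z_{jk}$ and $I-P_i$ gives $[Z_{ik}]_-=\upsilon|f\rangle\langle f|$.\smallskip

\emph{Step 3. All the operators $Z_{ik}$, $i\neq k$, have rank two.}

A nonzero element of $\g$ has rank at least two. Suppose that $\rank Z_{ik}>2$, so that $i\not\to k$ and $k\not\to i$. Choose $j$ with $i\to j$. By Step 2, $\rank Z_{jk}>2$, and so $k\not\to j$. In the decomposition
$$
Z_{ij}=Z_{kj}-Z_{ki}=\left([Z_{kj}]_+-[Z_{ki}]_+\right)+\left([Z_{ki}]_--[Z_{kj}]_-\right)
$$
the two summands are traceless and are supported in $\Ran P_k$ and $\Ker P_k$ respectively. Since $\rank Z_{ij}=2$, one of them vanishes. The other represents $Z_{ij}$ as a difference of two positive operators of trace $\upsilon$. As $\|Z_{ij}\|_1=2\upsilon$, these two operators are $[Z_{ij}]_+$ and $[Z_{ij}]_-$.

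So one of the operators $[Z_{ij}]_\pm$ coincides with one of $[Z_{ki}]_\pm$, and hence commutes with $P_i$. By (\ref{plane}), $|Z_{ij}|=\upsilon(|e\rangle\langle e|+|f\rangle\langle f|)$ also commutes with $P_i$. Therefore $Z_{ij}$ commutes with $P_i$, which contradicts $i\to j$.\smallskip

\emph{Step 4. Put $S=\frac1n\sum_jX_j^2$ and $\mu=rd/(d-1)$. Then}
\begin{equation}\label{quad}
S=\mu|X_i|-X_i^2\qquad\text{for all }i.
\end{equation}

By Step 3, every $Z=Z_{ij}$ with $j\neq i$ has the form (\ref{plane}) with $P=P_i$ and some $c\geq0$. A computation with $2\times2$ matrices gives
$$
(\Tr P_iZ)\,Z+\textstyle\frac12[Z,[Z,P_i]]=(2P_i-I)Z^2,
$$
and this is trivially true for $j=i$. Both sides are quadratic in $Z$, and $\sum_jX_j=0$. Averaging over $j$ therefore gives
\begin{equation}\label{avg}
rX_i+Q_{\cX}Y_i=(2P_i-I)(X_i^2+S),\qquad\cX=\frac1n\sum_j|X_j)(X_j|.
\end{equation}
By Proposition \ref{rank} the function
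$$
\{Y_i'\}\mapsto\frac1n\sum_i(Y_i',Q_{\cX}Y_i')-\frac1{d-1}\Bigl(\frac1n\sum_i\Tr X_iY_i'\Bigr)^2
$$
is nonnegative on $\g^n$, and it vanishes at $\{Y_i\}$. So its gradient vanishes there, that is, $Q_{\cX}Y_i=\frac r{d-1}X_i$. Substituting this in (\ref{avg}) and multiplying by $2P_i-I$ we obtain (\ref{quad}).\smallskip

\emph{Step 5. $S=\frac{r^2}{d-1}\,I$.}

By (\ref{quad}), $S$ commutes with all $X_i$ and $P_i$. If $i\to j$, then $S$ preserves the plane $\Ran Z_{ij}$ and commutes on it with two noncommuting Hermitian operators. So $S$ is scalar on this plane. By Steps 1--3, each plane $\Ran Z_{1k}$, $k\neq1$, therefore lies in an eigenspace of $S$. No two of these planes are orthogonal, because $Z_{1j}-Z_{1k}=Z_{kj}$ has rank two. Hence they all lie in the same eigenspace $\Hs_0$, and all the $X_i$ are supported in $\Hs_0$.

Let $d_0=\dim\Hs_0$. Theorem \ref{rms-th}, applied to the states $I_{\Hs_0}/d_0+tX_i$ with small $t>0$, gives $r^2\leq(1-1/d_0)(1-1/n)\upsilon^2$. So $d_0=d$ and $S$ is scalar. Its trace is
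$$
\Tr S=\frac1{2n^2}\sum_{i,j}\Tr Z_{ij}^2=\left(1-\frac1n\right)\upsilon^2=\frac{d\,r^2}{d-1}.
$$

\emph{Step 6. The form of the $X_i$.}

Equation (\ref{quad}) now reads
$$
\left(|X_i|-rI\right)\left(|X_i|-\frac r{d-1}\,I\right)=0.
$$
If $d=2$, the eigenvalues of $X_i$ are $\pm r$, and $X_i=\mu(|\psi_i\rangle\langle\psi_i|-I/2)$ for some unit vector $\psi_i$. Let $d\geq3$. Since $\Tr[X_i]_\pm=r$, exactly one eigenvalue of $X_i$ has modulus $r$, and all the others have the opposite sign. Thus
$$
X_i=\pm\mu\left(|\psi_i\rangle\langle\psi_i|-I/d\right).
$$
If the signs differed for $i$ and $j$, then any nonzero vector orthogonal to $\psi_i$ and $\psi_j$ would be an eigenvector of $Z_{ij}$ with an eigenvalue of modulus $2\mu/d$. The nonzero eigenvalues of $Z_{ij}$ are $\pm\upsilon$, so this would give $\upsilon=2r/(d-1)\leq r$, whereas $r<\upsilon$. Hence the states have the form (\ref{ext}) with $\sigma=\bar\rho$ and $\lambda=\pm\mu$. The frame $\{\psi_i\}$ is tight because $\sum_iX_i=0$, and it is equiangular because the states are equidistant.
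\end{proof}

\subsection{The optimal constant and the values of $\um/\epm$}

Let $\kappa(n,d)$ be the supremum of $Cr(\St_0)/\diam\St_0$ over the sets $\St_0$ admitted in Theorem \ref{jung}. The number $\kappa_d=\kappa(d^2,d)$ is the Jung constant of $\St(\Hs)$.

\begin{corollary}\label{const}
\begin{itemize}
\item[\rm(i)] For $d<n\leq d^2$, the equality $\kappa(n,d)=J(n,d)$ holds if and only if $\Hs$ contains an equiangular tight frame of $n$ vectors. In particular, $\kappa_d=J_d$ if and only if a SIC-POVM exists in dimension $d$.
\item[\rm(ii)] If $d-1$ is a prime power, then $J_d\,(1+d^{-3})^{-1/2}\leq\kappa_d\leq J_d$.
\item[\rm(iii)] $\kappa_d=1-1/(2d)+o(1/d)$ as $d\to\infty$.
\item[\rm(iv)] For ensembles in $\St(\Hs)$ with $\um>0$, the ratio $\um/\epm$ lies in $[1/\kappa_d,2]$ and takes every value in $(1/\kappa_d,2]$. If a SIC-POVM exists in dimension $d$, then its set of values is exactly
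$$
\left[\frac d{d-1}\sqrt{\frac d{d+1}},\;2\right].
$$
\end{itemize}
\end{corollary}

\begin{proof}
(i) If a frame exists, its pure states give equality in Theorem \ref{jung}. Conversely, let $\kappa(n,d)=J(n,d)$. By the proof of Theorem \ref{jung} there are $n$-tuples of states for which the ratio $R/\diam$ tends to $J(n,d)$. This ratio is invariant under translations and dilations. So we may normalize each tuple to have the first element $I/d$ and the diameter $1/d$. It then still consists of states, since $\|Z\|\leq\frac12\|Z\|_1$ for $Z\in\g$. A limit point of these tuples satisfies $R=J(n,d)\diam$, and the proof of Theorem \ref{jung} shows that it has the form (\ref{ext}).

(ii) If $d-1$ is a prime power, then a Singer difference set gives an equiangular tight frame of $d^2-d+1$ vectors in $\mathbb{C}^d$ \cite{XZG}. Hence
$$
\kappa_d\geq J(d^2-d+1,d)=\frac{d-1}{\sqrt{d^2-d+1}}=J_d\,(1+d^{-3})^{-1/2}.
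$$

(iii) For a subspace $\Hs_0\subset\Hs$ there is a channel mapping $\St(\Hs)$ onto $\St(\Hs_0)$ and fixing every state in $\St(\Hs_0)$. Channels do not increase $\Delta$, so a subset of $\St(\Hs_0)$ has the same Chebyshev radius in both spaces. Thus $\kappa_d$ is nondecreasing in $d$. If $p$ is the largest prime below $d$, then (ii) gives
$$
\frac p{\sqrt{p^2+p+1}}\leq\kappa_d\leq J_d.
$$
By the prime number theorem $p/d\to1$, so both bounds equal $1-1/(2d)+o(1/d)$.

(iv) The triangle inequality gives $\um\leq2\epm$, with equality for two distinct states. Since closed sets can be approximated by finite subsets, there are finite ensembles with the ratio arbitrarily close to $1/\kappa_d$. Take such an ensemble, keep two distinct states fixed, and move all the others linearly to one of these two. The ratio changes continuously and ends at $2$. The last assertion follows by starting from a SIC-POVM.
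\end{proof}

\begin{example}
Exact SIC-POVMs are known in many dimensions, including all $d\leq21$ \cite{ACFW}. In particular,
$$
\kappa_2=\sqrt{3/8},\qquad\kappa_3=\frac4{3\sqrt3},\qquad\kappa_4=\frac{3\sqrt5}8.
$$
The first value is Jung's constant for three-dimensional Euclidean space.
\end{example}

\section{Upper bounds for the Holevo quantity and capacity}

Put $f_d(x)=x\log(d-1)+h_2(x)$ for $0\leq x\leq1-1/d$, where $h_2$ is the binary entropy, and $f_d(x)=\log d$ for $x>1-1/d$. This function is concave and nondecreasing. Audenaert's continuity bound \cite{Aud+} states that $|H(\rho)-H(\sigma)|\leq f_d(\Delta(\rho,\sigma))$ for all $\rho,\sigma\in\St(\Hs)$.

\begin{corollary}\label{chi}
For any finite or countable ensemble $\{p_i,\rho_i\}$ of states in $\St(\Hs)$,
$$
\chi(\{p_i,\rho_i\})\leq f_d\!\left(\sqrt{1-1/d}\;\upsilon_2\right).
$$
The factor $\sqrt{1-1/d}$ cannot be decreased.
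\end{corollary}

\begin{proof}
By the continuity bound and the concavity of $f_d$,
$$
\chi(\{p_i,\rho_i\})=\sum_ip_i\left[H(\bar\rho)-H(\rho_i)\right]\leq f_d\!\left(D(\{p_i,\rho_i\}|\,\bar\rho)\right),
$$
and Theorem \ref{rms-th} applies. An ensemble of pure states with the average state $I/d$ has $\chi=\log d$ and $\upsilon_2^2=1-1/d$, while $f_d(x)<\log d$ for $x<1-1/d$.
\end{proof}

Let $\Phi$ be a quantum channel with the output space $\Hs$. Its Holevo capacity $C_\chi(\Phi)$ is the supremum of $\chi(\{p_i,\Phi(\rho_i)\})$ over finite input ensembles. In \cite{Sh} it is estimated through the Chebyshev radius $r_\Phi$ of the set of output states, which is the least worst-case error of replacing $\Phi$ by a constant channel on inputs without a reference system. The diameter $\eta_\Phi$ of the same set is the trace-distance contraction coefficient of $\Phi$ \cite{Rus}.

\begin{proposition}
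For any channel $\Phi$ with $d$-dimensional output,
$$
r_\Phi\leq J_d\,\eta_\Phi\qquad\text{and}\qquad C_\chi(\Phi)\leq f_d(J_d\,\eta_\Phi).
$$
If a SIC-POVM exists in dimension $d$, then $J_d$ cannot be decreased in either inequality.
\end{proposition}

\begin{proof}
The first inequality is Theorem \ref{jung} for the closure of the output set.

For the second one, note that more than $d^2$ output states are affinely dependent. Moving the probabilities along such a dependence keeps the average output state fixed and changes $\chi$ affinely. So one probability can be made zero without decreasing $\chi$. It therefore suffices to consider ensembles of at most $d^2$ states. Their images satisfy $\upsilon_2\leq\eta_\Phi\sqrt{1-1/d^2}$, and Corollary \ref{chi} applies.

If $\{\psi_i\}$ is a SIC-POVM, consider the channel $\Phi(\rho)=\sum_i\langle i|\rho|i\rangle|\psi_i\rangle\langle\psi_i|$ with $d^2$-dimensional input. It has $\eta_\Phi=\sqrt{d/(d+1)}$, $r_\Phi=1-1/d=J_d\,\eta_\Phi$ and $C_\chi(\Phi)=\log d$. Both inequalities fail for this channel if $J_d$ is decreased.
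\end{proof}

\end{document}
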